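# A SPARSE NULL-SPACE BASIS WITH THE OPTIMAL CONDITIONING EXPONENT FOR THE BUDGET CONSTRAINT IN PORTFOLIO SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliminating the budget constraint lets a conjugate gradient method solve a portfolio problem, but the usual elimination can multiply the condition number by the number $m$ of stocks. We ask how small this factor can be made, uniformly in $m$, when each new variable involves at most $s$ stocks. We prove that the answer is $1+s^{-1+o(1)}$ as $s\to\infty$. A direct use of expander graphs gives $1+O(s^{-1/2})$, and we show that for large $m$ no triangular basis improves on that order. Our construction extends to any fixed number of equality constraints of bounded coherence. If their number is even and the budget constraint is among them, we determine the sparsity needed for a factor $1+\epsilon$, for large $m$, up to a logarithm of $1/\epsilon$.

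**Mathematics Subject Classification.** 90C20, 65F35, 65F50, 05C50.

**Keywords.** Null-space basis, sparsity, condition number, Ramanujan graph, conjugate gradient, portfolio selection.

## 1. Introduction

Methods for unconstrained optimization are often applied to problems with a few linear constraints after a change of variables. A standard case is the portfolio problem

$$\min\ w^TVw\quad\text{subject to}\quad Aw=a, \tag{1}$$

where $V$ is a positive definite covariance matrix and $A\in\mathbb R^{r\times m}$ has rank $r<m$. The budget constraint alone corresponds to $A=\mathbf 1^T$, where $\mathbf 1$ is the vector of ones.

We call $Z\in\mathbb R^{m\times(m-r)}$ a *basis* if its columns span $\ker A$. It is *$s$-sparse* if every column has at most $s$ nonzero entries. For a feasible $\bar w$, the substitution $w=\bar w+Zx$ turns (1) into

$$\min_{x\in\mathbb R^{m-r}} f(x)=(\bar w+Zx)^TV(\bar w+Zx). \tag{2}$$

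Each variable of (2) is then a trade in at most $s$ stocks. Writing $\kappa$ for the ratio of the extreme eigenvalues, we have

$$\kappa(Z^TVZ)\le\kappa(V)\,\kappa(Z^TZ),$$

with equality for $V=I$. Thus $\kappa(Z^TZ)$ measures the cost of the substitution.

Diphofu, Kaelo and Tufa [4] proposed the DP conjugate gradient method and applied it to (1) after setting $w_m=1-\sum_{i<m}w_i$. Their basis is

$$Z_0=\begin{pmatrix}I\\-\mathbf 1^T\end{pmatrix},\qquad Z_0^TZ_0=I+\mathbf 1\mathbf 1^T. \tag{3}$$

It is 2-sparse, and $\kappa(Z_0^TZ_0)=m$ for $m\ge3$. We study how far this reduction can be improved by allowing more nonzero entries.

Sparse null-space bases were studied by Coleman and Pothen [3]. Howell [7] and Scott and Tůma [15] gave constructions for a few dense constraints. For $r=2$, a theorem of Sengupta and Pautov [16] implies that the eliminated variables can be chosen with $\kappa(Z^TZ)\le m$. For the budget constraint, a theorem of Ma *et al.* [11] on trees shows that no basis with columns $e_i-e_j$ is better conditioned than (3).

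At the other extreme, a Householder reflection gives an orthonormal basis that is cheap to apply, although its columns are dense. By a result of Cheon and Shader [2], an orthonormal basis of $\mathbf 1^\perp$ needs $\Omega(m\log m)$ nonzero entries. Hence $\kappa(Z^TZ)=1$ is impossible for fixed $s$ and large $m$.

The closest earlier work is on spectral sparsification. Batson, Spielman and Srivastava [1] approximate any graph Laplacian within a factor $1+\epsilon$ using $O(m\epsilon^{-2})$ edges. For the complete graph this gives a redundant spanning set of $\mathbf 1^\perp$, and for regular graphs the order $\epsilon^{-2}$ is forced by the Alon–Boppana bound [13]. Lee, Peng and Spielman [9] constructed approximate Cholesky factors of linear size. Applied to the complete graph, their result gives a triangular basis with $O(m)$ nonzero entries in total and a bounded condition number.

These results suggest that $1+O(s^{-1/2})$ is the best condition number attainable with $s$ entries per column. We show that the correct exponent is $-1$. Define

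$$K(s)=\sup_{m\ge2}\ \inf\{\kappa(Z^TZ): Z\text{ is an $s$-sparse basis of }\mathbf 1^\perp\subset\mathbb R^m\}.$$

We prove that, for every $\eta>0$ and all sufficiently large $s$,

$$1+\frac{\sqrt2}{s}\le K(s)\le 1+s^{-1+\eta}. \tag{4}$$

The upper bound is the main contribution. To our knowledge, no bound $K(s)=1+o(s^{-1/2})$ was known. We also prove that every $s$-sparse triangular basis of $\mathbf 1^\perp$ has $\kappa(Z^TZ)\ge1+2/\sqrt s$ for large $m$, so no Cholesky factor attains (4).

Section 2 describes the construction. Section 3 proves the upper bounds, for general constraints in terms of their coherence, and then the lower bounds. Section 4 gives the consequences for the DP method, and Section 5 lists what remains open.

## 2. The method

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Marcus, Spielman and Srivastava [12] proved that bipartite Ramanujan multigraphs exist in all sizes. In matrix form, for every $n\ge1$ and $q\ge3$ there is a sum $B$ of $q$ permutation matrices of order $n$ such that

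$$\|Bv\|\le2\sqrt{q-1}\,\|v\|\qquad\text{for all }v\perp\mathbf 1. \tag{5}$$

Since $B$ and $B^T$ both preserve $\mathbf 1^\perp$, the same bound holds for $B^T$.

We first consider a model system. For $1\le c\le\nu$, let $J=(I_c\ \ 0)\otimes\mathbf 1^T$, of size $c\times\nu n$. The equations

$$(J\ \ I_c)\,w=0,\qquad w\in\mathbb R^{\nu n+c}, \tag{6}$$

say that $c$ disjoint groups of $n+1$ variables each sum to zero. The other $(\nu-c)n$ variables are free.

Let $H$ be a symmetric matrix of order $n$ with $H\mathbf 1=\lambda_0\mathbf 1$. For a real $\nu\times\nu$ matrix polynomial $T(\lambda)=\sum_jT_j\lambda^j$, put $T(H)=\sum_jT_j\otimes H^j$. We compose the elimination (3) with this matrix:

$$Y=\begin{pmatrix}I\\-J\end{pmatrix}T(H). \tag{7}$$

The columns of $Y$ satisfy (6). We require that

$$T(\lambda_0)=D_\tau:=\operatorname{diag}(\tau I_c,I_{\nu-c}),\qquad \tau=(n+1)^{-1/2}, \tag{8}$$

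and that $T(\lambda)$ be nearly orthogonal at the other eigenvalues of $H$.

The direct choice is $c=\nu=1$, $H=(B+B^T)/(2q)$ and $T(\lambda)=1-(1-\tau)\lambda$. It has $s=O(q)$ and gives $\kappa(Y^TY)=1+O(s^{-1/2})$.

To do better, we use the fact that sparsity depends on the degree of $T$, while accuracy depends on $T^TT$, whose degree is twice as large. We look for $T$ of degree about $\ell$ with $T^TT=I+O(\lambda^{2\ell})$. No nonconstant real scalar polynomial of degree below $2\ell$ has this property. Complex polynomials can have it, but their real form treats two constraints at once. A single constraint needs a different argument, given in Lemmas 3.4 and 3.5.

To pass from (6) to a general $A$, let the columns of $U\in\mathbb R^{m\times r}$ be an orthonormal basis of the row space of $A$, and let $u_i^T$ be the rows of $U$. The *coherence* of $A$ is

$$\gamma=\frac mr\max_i\|u_i\|^2\ge1.$$

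The budget constraint has $\gamma=1$.

**Algorithm 1.** A sparse, nearly orthonormal basis.

1. Choose one of two variants.
   - (a) Take $\ell\ge1$, $q\ge4$, $c=1$ and $\nu=4\ell+2$.
   - (b) If $r$ is even, take $\ell\ge4$, $q=3$ and $c=\nu=2$.
2. Set $b=\lceil4\nu\gamma r^3\rceil$. If $m<2b$, return any orthonormal basis. Otherwise set $n=\lfloor m/b\rfloor-1$.
3. Take the orthogonal matrix $O$ of Lemma 3.2 with $p=n+1$. Order its columns so that, in the variables $O^Tw$, the system $Aw=0$ consists of $r/c$ copies of (6) followed by free variables.
4. Take $B$ satisfying (5).
   - In (a), set $H=(B+B^T)/(2q)$ and $\lambda_0=1$, and take $T$ from Lemma 3.5.
   - In (b), set $H=\frac14BB^T-I$ and $\lambda_0=\frac54$, and take $T$ from Lemma 3.3.
5. Form $Y$ by (7) and (8). Return $Z=O\operatorname{diag}(Y,\dots,Y,I)$, with $r/c$ copies of $Y$.

## 3. Sparsity and conditioning

The upper bounds use the first of the following assumptions, and the lower bounds use the second.

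**Assumption 3.1.** *The matrix $A\in\mathbb R^{r\times m}$ has rank $r$, where $1\le r<m$, and coherence $\gamma$.*

**Assumption 3.2.** *The matrix $A\in\mathbb R^{r\times m}$ has rank $r<m$, and its row space contains $\mathbf 1^T$.*

**Lemma 3.1.** *Let (8) hold, and let $\Lambda$ be a nonempty set containing the eigenvalues of $H$ on $\mathbf 1^\perp$. Then*

$$\|Y^TY-I\|\le\sup_{\lambda\in\Lambda}\|T(\lambda)^TT(\lambda)-I\|.$$

*Proof.* We have $Y^TY=T(H)^T(I+J^TJ)T(H)$ and $J^TJ=\operatorname{diag}(I_c,0)\otimes\mathbf 1\mathbf 1^T$. Take an orthonormal eigenbasis of $H$ that contains $\mathbf 1/\sqrt n$. For each of its vectors $v$, the space $\mathbb R^\nu\otimes v$ is invariant under all three factors.

For $v=\mathbf 1/\sqrt n$, the product acts as $D_\tau\operatorname{diag}((n+1)I_c,I_{\nu-c})D_\tau=I$. For any other $v$, with eigenvalue $\lambda$, it acts as $T(\lambda)^TT(\lambda)$. □

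The next lemma reduces $Aw=0$ to copies of (6). It uses the Steinitz lemma in the form of Grinberg and Sevast'yanov [5]: in a real normed space of dimension $D$, finitely many vectors of norm at most $1$ with sum zero can be ordered so that every partial sum has norm at most $D$.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $p\ge2$ be an integer with $m/p\ge4\gamma r^3$. There is an orthogonal matrix $O$, with at most $2\lceil m/p\rceil$ nonzero entries per column, such that $O^TU$ consists of $p$ copies of $I_r/\sqrt p$ and of zero rows.*

*Proof.* The symmetric matrices $u_iu_i^T-I/m$ sum to zero, have norm at most $\gamma r/m$, and lie in a space of dimension at most $r^2$. Order them so that all partial sums have norm at most $\gamma r^3/m$. Put $m_j=\lfloor jm/p\rfloor$ and $G_j=\sum_{i\le m_j}u_iu_i^T$. Then

$$\Big\|G_j-\frac jpI\Big\|\le\frac{\gamma r^3+1}{m}\le\frac1{2p},\qquad 0\le j\le p.$$

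Hence the matrices

$$L_j=\frac{j-1/2}{p}I-G_{j-1},\qquad R_j=G_j-\frac{j-1/2}{p}I,\qquad 1\le j\le p,$$

are positive semidefinite. With $L_{p+1}=L_1$, they satisfy

$$L_j+R_j=G_j-G_{j-1},\qquad R_j+L_{j+1}=I/p. \tag{9}$$

Two matrices of the same size with the same Gram matrix differ by an orthogonal factor on the left. The $j$th block of $U$, formed by rows $m_{j-1}+1,\dots,m_j$, has between $2r$ and $\lceil m/p\rceil$ rows. By the first identity in (9), an orthogonal transformation of this block turns it into $L_j^{1/2}$ stacked on $R_j^{1/2}$ and zero rows.

By the second identity, an orthogonal transformation of the $2r$ rows holding $R_j^{1/2}$ and $L_{j+1}^{1/2}$ turns them into $I_r/\sqrt p$ and zero rows. These sets of $2r$ rows are disjoint.

Let $O^T$ be the product of the reordering and the two layers of transformations. Each row of $O^T$ is supported in at most two blocks. □

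We now construct the polynomial for two constraints. Applying Chebyshev polynomials to a Ramanujan graph is a standard device [10]. Here we modify the polynomial so that it can be factored.

**Lemma 3.3.** *For $\ell\ge4$ and $\tau\in[0,1]$, there is a real $2\times2$ matrix polynomial $T$ of degree at most $\ell$ with $T(5/4)=\tau I_2$ and*

$$\|T(\lambda)^TT(\lambda)-I\|\le24\,\ell\,4^{-\ell}\qquad\text{for }|\lambda|\le1.$$

*Proof.* Let $C_N$ be the Chebyshev polynomial of odd degree $N=2\ell-1$, and let $\lambda_0=5/4=\cosh(\ln2)$. Then

$$C_N(\lambda_0)\ge2^{N-1},\qquad \omega:=\frac{C_N'(\lambda_0)}{C_N(\lambda_0)}=\frac{4N}3\tanh(N\ln2)\le\frac{4N}3.$$

Define

$$F(\lambda)=\frac{C_N(\lambda)}{C_N(\lambda_0)}\big(1-\omega(\lambda-\lambda_0)\big).$$

We have $F(\lambda_0)=1$, and we claim that $F\le1$ on $\mathbb R$. For $|\lambda|\le1$,

$$|F(\lambda)|\le2^{1-N}(1+3N)\le24\,\ell\,4^{-\ell}<1. \tag{10}$$

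For $\lambda<-1$, we have $F(\lambda)<0$ because $N$ is odd. For $\lambda>1$, put $u=\omega(\lambda-\lambda_0)$ and let $\xi_i\in(-1,1)$ be the roots of $C_N$. Then

$$0<\frac{C_N(\lambda)}{C_N(\lambda_0)}=\prod_i\Big(1+\frac{\lambda-\lambda_0}{\lambda_0-\xi_i}\Big)\le e^u,$$

so $F(\lambda)\le\max\{0,e^u(1-u)\}\le1$. This proves the claim.

The polynomial $1-(1-\tau^2)F$ is therefore nonnegative on $\mathbb R$ and has degree at most $2\ell$. By pairing conjugate roots, it equals $|\phi|^2$ on $\mathbb R$ for a complex polynomial $\phi$ of degree at most $\ell$. Multiplying $\phi$ by a constant of modulus one, we arrange that $\phi(\lambda_0)=\tau$. Set

$$T=\begin{pmatrix}\operatorname{Re}\phi&-\operatorname{Im}\phi\\ \operatorname{Im}\phi&\operatorname{Re}\phi\end{pmatrix}.$$

Then $T^TT=|\phi|^2I$, and (10) gives the bound. □

For a single constraint, we first solve a linear problem. Fix $\ell\ge1$ and $\nu=4\ell+2$. Let $\mathcal S$ and $\mathcal K$ be the spaces of symmetric and of skew-symmetric real $\nu\times\nu$ matrix polynomials of degree less than $\ell$.

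**Lemma 3.4.** *There are real skew-symmetric matrices $E_0,E_1$ such that, with $E(\lambda)=E_0+\lambda E_1$, the linear map*

$$\mathcal L(\Delta,\Sigma)=\Sigma-\Delta E-E\Delta \pmod{\lambda^\ell},$$

*defined for $\Delta\in\mathcal K$ and constant symmetric $\Sigma$, is onto $\mathcal S$.*

*Proof.* Surjectivity means that some minor of order $\dim\mathcal S$ of the matrix of $\mathcal L$ is nonzero. These minors are real polynomials in the independent entries of $E_0,E_1$. A polynomial that is nonzero at a complex point is nonzero at some real point. It therefore suffices to find complex $E_0,E_1$ for which the complexified map is onto. Transposes below involve no conjugation.

Give $\mathcal S$ the nondegenerate bilinear form that sends $(S,S')$ to the coefficient of $\lambda^{\ell-1}$ in $\operatorname{tr}(SS')$. Suppose that $S\in\mathcal S$ annihilates the range of $\mathcal L$. Varying $\Sigma$ shows that the coefficient of $\lambda^{\ell-1}$ in $S$ is zero. Next,

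$$\operatorname{tr}\big(S(\Delta E+E\Delta)\big)=\operatorname{tr}\big((ES+SE)\Delta\big),$$

and $ES+SE$ is skew-symmetric. Varying $\Delta$ shows that $ES+SE$ is divisible by $\lambda^\ell$. Its degree is less than $\ell$, so

$$ES+SE=0. \tag{11}$$

We now choose $E$ so that (11) forces $S=0$.

Let $N=2\ell+1$, and let $\Pi$ be the cyclic shift of order $N$, with $\Pi e_j=e_{j+1}$. Put

$$P(\lambda)=\operatorname{diag}(1,\dots,N)+\lambda\Pi,\qquad \hat E=\operatorname{diag}(P,-P^T).$$

Choose a complex matrix $W$ with $W^TW=\begin{pmatrix}0&I\\I&0\end{pmatrix}$. Then $W^TW\hat E$ is skew-symmetric, and hence so is $E=W\hat EW^{-1}$.

Write $S=W\hat SW^T$. Equation (11) becomes $\hat E\hat S=\hat S\hat E^T$. In terms of the blocks of the symmetric matrix $\hat S$, this reads

$$P\hat S_{11}=\hat S_{11}P^T,\qquad P\hat S_{12}=-\hat S_{12}P,\qquad P^T\hat S_{22}=\hat S_{22}P.$$

If $\hat S_{12}\ne0$, its lowest nonzero coefficient $X$ satisfies $(i+j)X_{ij}=0$ for all $i,j$, which is impossible.

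Suppose that $\hat S_{11}\neq0$. After dividing by a power of $\lambda$, write it as $\sum_hX^{(h)}\lambda^h$ with $X^{(0)}\ne0$. With $X^{(-1)}=0$ and subscripts read modulo $N$, the first equation gives

$$(i-j)X^{(h)}_{ij}=X^{(h-1)}_{i,j-1}-X^{(h-1)}_{i-1,j},\qquad 1\le i,j\le N. \tag{12}$$

By induction on $h$, the entry $X^{(h)}_{ij}$ vanishes whenever the cyclic distance between $i$ and $j$ exceeds $h$. In particular, $X^{(0)}$ is diagonal, so $X^{(0)}_{ii}\ne0$ for some $i$.

For $1\le h\le\ell$, the cyclic distance between $i-1$ and $i+h$ is $\min\{h+1,2\ell-h\}>h-1$. Thus (12) shows that $X^{(h)}_{i,i+h}$ is a nonzero multiple of $X^{(h-1)}_{i,i+h-1}$. It follows that $X^{(\ell)}\ne0$, contrary to $\deg S<\ell$.

The same argument with the orientation of the cycle reversed gives $\hat S_{22}=0$. Hence $S=0$, and $\mathcal L$ is onto. □

The nonlinear problem reduces to this linear one when a small rotation is combined with a large skew-symmetric term of high order.

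**Lemma 3.5.** *Let $\ell\ge1$ and $\nu=4\ell+2$. There is a constant $M_\ell\ge1$ with the following property. For every $\tau\in[0,1]$, some real $\nu\times\nu$ matrix polynomial $T$ of degree at most $\ell+2$ satisfies*

$$T(1)=D_\tau=\operatorname{diag}(\tau,1,\dots,1),\qquad \|T(\lambda)^TT(\lambda)-I\|\le M_\ell|\lambda|^{2\ell}\quad\text{for }|\lambda|\le1.$$

*Proof.* Take $E$ from Lemma 3.4. For $t\in\mathbb R$ and $\Delta\in\mathcal K$, let $X(\lambda)$ be the Taylor polynomial of degree $\ell-1$ of $\exp(t\Delta(\lambda))$ at $\lambda=0$. The exponential is orthogonal, so

$$X^TX=I+\lambda^\ell R$$

for a symmetric matrix polynomial $R$. Write also $X=I+t\Gamma$. The coefficients of $X$, $R$ and $\Gamma$ are analytic in $(t,\Delta)$. At $t=0$ we have $X=I$, $R=0$ and $\Gamma=\Delta$.

For a constant symmetric $\Sigma$, put

$$Q(\lambda)=\tfrac12(1-\lambda)\Sigma+D_\tau-X(1).$$

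For $t\ne0$, define

$$T(\lambda)=X(\lambda)+\lambda^\ell\Big(\frac{1-\lambda}{t}E(\lambda)+Q(\lambda)\Big). \tag{13}$$

Then $\deg T\le\ell+2$ and $T(1)=D_\tau$. Since $E^T=-E$, we have $X^TE+E^TX=t(\Gamma^TE-E\Gamma)$. Consequently,

$$T^TT\equiv I+\lambda^\ell\Phi\pmod{\lambda^{2\ell}}, \tag{14}$$

where $\Phi\in\mathcal S$ is the remainder modulo $\lambda^\ell$ of

$$R+(1-\lambda)(\Gamma^TE-E\Gamma)+X^TQ+Q^TX.$$

Write $\xi=(\Delta,\Sigma)$. The function $\Phi(t,\tau,\xi)$ is continuous everywhere, including at $t=0$, where

$$\Phi(0,\tau,\xi)=\mathcal L_1\xi+2(D_\tau-I),\qquad \mathcal L_1\xi:=(1-\lambda)\mathcal L\xi\pmod{\lambda^\ell}.$$

Multiplication by $1-\lambda$ is invertible modulo $\lambda^\ell$. By Lemma 3.4, there is therefore a subspace $\mathcal X$ on which $\mathcal L_1:\mathcal X\to\mathcal S$ is bijective. Fix a norm on $\mathcal X$, and put

$$\xi_\tau=2\mathcal L_1^{-1}(I-D_\tau),\qquad \mathcal B=\Big\{\xi\in\mathcal X:\|\xi\|\le1+\max_{0\le\tau\le1}\|\xi_\tau\|\Big\}.$$

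On $\mathcal X$, the equation $\Phi(t,\tau,\xi)=0$ is equivalent to

$$\xi=\xi_\tau-\mathcal L_1^{-1}\big(\Phi(t,\tau,\xi)-\Phi(0,\tau,\xi)\big). \tag{15}$$

By uniform continuity, we can fix $t>0$ so that the last term has norm at most $1$ for all $\tau\in[0,1]$ and $\xi\in\mathcal B$. The right side of (15) then maps $\mathcal B$ into itself. Brouwer's fixed point theorem gives a solution for each $\tau$.

For this solution, (14) shows that $T^TT-I$ is divisible by $\lambda^{2\ell}$. Since $t$ is fixed and $\mathcal B$ is compact, the coefficients of (13) are bounded independently of $\tau$. This gives $M_\ell$. □

We can now prove the upper bounds.

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $0<\epsilon\le1$. With suitable parameters, Algorithm 1 returns an $s$-sparse basis $Z$ with $\kappa(Z^TZ)\le1+\epsilon$, where $s$ is bounded as follows.*

*(a) For every $\eta>0$, one can take $s\le C_\eta\,\gamma r^3\epsilon^{-1-\eta}$, where $C_\eta$ depends only on $\eta$.*

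*(b) If $r$ is even, one can take $s\le C\gamma r^3\epsilon^{-1}\ln(2/\epsilon)$, where $C$ is an absolute constant.*

*Proof.* In (a), fix $\ell=\lceil2/\eta\rceil$. In both variants we then have $b=O(\gamma r^3)$, with a constant that depends at most on $\eta$. If $m<2b$, the orthonormal basis has the required sparsity.

Otherwise $b\le m/(n+1)\le2b$. Lemma 3.2 applies, and $O$ has at most $4b$ nonzero entries per column. In the variables $O^Tw$, the equations $Aw=0$ say that $r$ disjoint groups of $n+1$ coordinates each sum to zero. Since $m\ge r\nu(n+1)$, there are enough free coordinates to form $r/c$ copies of (6).

Hence $AZ=0$, the matrix $Z$ has $m-r$ columns, and $\|Z^TZ-I\|=\|Y^TY-I\|$. If this norm is at most $\epsilon/3$, then $Z$ is a basis and

$$\kappa(Z^TZ)\le\frac{3+\epsilon}{3-\epsilon}\le1+\epsilon.$$

If $Y$ has at most $s_Y$ nonzero entries per column, then $Z$ has at most $4bs_Y$. It remains to bound the error and $s_Y$.

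(a) By (5), the eigenvalues of $H$ on $\mathbf 1^\perp$ have modulus at most $2/\sqrt q\le1$. Lemmas 3.1 and 3.5 give

$$\|Y^TY-I\|\le M_\ell(4/q)^\ell.$$

This is at most $\epsilon/3$ for $q=\lceil4(3M_\ell/\epsilon)^{1/\ell}\rceil$. A column of $H$ has at most $2q$ nonzero entries, so

$$s_Y\le1+\nu\sum_{j=0}^{\ell+2}(2q)^j=O(\epsilon^{-1-2/\ell}),$$

with a constant that depends only on $\ell$. Since $2/\ell\le\eta$, part (a) follows.

(b) By (5), the eigenvalues of $BB^T$ on $\mathbf 1^\perp$ lie in $[0,8]$, so those of $H$ lie in $[-1,1]$. Lemmas 3.1 and 3.3 give $\|Y^TY-I\|\le24\,\ell\,4^{-\ell}$. Take the least $\ell\ge4$ for which this is at most $\epsilon/3$. Then $4^\ell=O(\epsilon^{-1}\ln(2/\epsilon))$.

Regard $B$ as a 3-regular bipartite multigraph. A polynomial of degree at most $\ell$ in $BB^T$ has nonzero entries only between vertices on the same side at distance at most $2\ell$. For a given vertex, the number of these is at most

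$$1+\sum_{j=1}^\ell3\cdot2^{2j-1}=2\cdot4^\ell-1.$$

Thus $s_Y\le2(2\cdot4^\ell-1)+2=4^{\ell+1}$, which proves (b). □

The matching lower bound follows from the trace argument commonly used for graph eigenvalues.

**Theorem 3.2.** *Let Assumption 3.2 hold, let $Z$ be an $s$-sparse basis, and put $\kappa=\kappa(Z^TZ)$. Then*

$$\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\ge\frac1{s^2}-\frac rm. \tag{16}$$

*In particular, $\kappa\ge1+\sqrt2/s$ when $m\ge2rs^2$.*

*Proof.* Put $\rho=(\kappa-1)/(\kappa+1)$, and scale $Z$ so that the eigenvalues of $Z^TZ$ lie in $[1-\rho,1+\rho]$. The matrix $M=I-ZZ^T$ has $r$ eigenvalues equal to $1$, and the others lie in $[-\rho,\rho]$. The sum of the squares of its entries is therefore at most $r+m\rho^2$.

The entries of $M$ sum to $m$, because $Z^T\mathbf 1=0$. At most $m+(m-r)s(s-1)\le ms^2$ of them are nonzero. The Cauchy–Schwarz inequality gives $m^2\le ms^2(r+m\rho^2)$, which is (16). The last assertion follows from $\kappa\ge1+2\rho$. □

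**Corollary 3.1.** *For every $\eta>0$, inequality (4) holds for all sufficiently large $s$. Thus $K(s)=1+s^{-1+o(1)}$.*

*Proof.* The lower bound is Theorem 3.2. For the upper bound, we may assume $\eta<1$. Apply Theorem 3.1(a) with $r=\gamma=1$ and $\epsilon=s^{-1+\eta}$. The resulting basis has at most $C_\eta s^{1-\eta^2}$ nonzero entries per column, and this is at most $s$ for large $s$. □

Call a basis *triangular* if its rows and columns can be permuted so that $Z_{ij}=0$ for $i<j$. This class contains (3) and all Cholesky factors. To bound it, we compare the trace with the determinant, as in Kaporin's analysis of triangular preconditioners [8].

**Theorem 3.3.** *Every $s$-sparse triangular basis $Z$ of $\mathbf 1^\perp\subset\mathbb R^m$ satisfies*

$$\big(\ln\kappa(Z^TZ)\big)^2\ge8\Big(\frac1s-\frac{\ln m}{m-1}\Big).$$

*In particular, $\kappa(Z^TZ)\ge e^{2/\sqrt s}\ge1+2/\sqrt s$ when $m-1\ge2s\ln m$.*

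*Proof.* After the permutation, $Z=Z_0L$, where $L$ is the lower triangular matrix formed by the first $m-1$ rows of $Z$. Since $\det(Z_0^TZ_0)=m$,

$$\det(Z^TZ)=m\prod_jZ_{jj}^2.$$

The $j$th column $z_j$ sums to zero and has at most $s$ nonzero entries. Hence $Z_{jj}^2\le(s-1)(\|z_j\|^2-Z_{jj}^2)$, that is, $Z_{jj}^2\le(1-1/s)\|z_j\|^2$.

Let $\theta_a$ and $\theta_g$ be the arithmetic and geometric means of the eigenvalues of $Z^TZ$. The numbers $\|z_j\|^2$ also have arithmetic mean $\theta_a$, so

$$\theta_g\le m^{1/(m-1)}(1-1/s)\,\theta_a,\qquad\text{and hence}\qquad \ln\frac{\theta_a}{\theta_g}\ge\frac1s-\frac{\ln m}{m-1}.$$

Hoeffding's lemma [6] states that a random variable $X$ with values in an interval of length $h$ satisfies $\ln\mathbb Ee^X-\mathbb EX\le h^2/8$. Taking $X$ to be the logarithm of a uniformly chosen eigenvalue gives $\ln(\theta_a/\theta_g)\le(\ln\kappa(Z^TZ))^2/8$. □

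## 4. Application in portfolio selection

The DP method [4] takes $x_{k+1}=x_k+\alpha_kd_k$, with $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$, where

$$\beta_k=\max\Big\{0,\ \frac{\min\{g_k^T(y_{k-1}-\alpha_{k-1}d_{k-1}),\|g_k\|^2\}}{\|d_{k-1}\|^2}-\mu\frac{|g_k^Ty_{k-1}|}{\|d_{k-1}\|\|y_{k-1}\|}\Big\}.$$

Here $g_k=\nabla f(x_k)$, $y_{k-1}=g_k-g_{k-1}$ and $\mu>0$. The steps satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{17}$$

with $0<\delta<\sigma<1/4$. Exact steps on (2) satisfy (17). The next lemma transfers the classical bound and zigzag example for steepest descent to this method.

**Lemma 4.1.** *Let the Hessian $G=2Z^TVZ$ of (2) have extreme eigenvalues $\lambda_-<\lambda_+$. Put $\rho=(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$ and $f^*=\min f$. With exact steps, the DP method satisfies*

$$f(x_k)-f^*\le\rho^{2k}\big(f(x_0)-f^*\big). \tag{18}$$

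*If $\lambda_-+\lambda_+\le2\sigma/(1+\sigma)$, there are a nonoptimal $x_0$ and steps satisfying (17) for which (18) is an equality for every $k$.*

*Proof.* With exact steps, $g_k^Td_{k-1}=0$, so $g_k^Td_k=-\|g_k\|^2$ and $\|d_k\|\ge\|g_k\|$. Step $k$ decreases $f$ by $\|g_k\|^4/(2d_k^TGd_k)$.

As a function of $\beta_k$, the denominator is a convex quadratic with minimizer $g_k^Ty_{k-1}/\|g_{k-1}\|^2$. If $\beta_k>0$, then $\beta_k\le g_k^Ty_{k-1}/\|d_{k-1}\|^2$, so $\beta_k$ lies between zero and this minimizer. The step therefore gains at least as much as an exact steepest descent step. Such a step multiplies $f-f^*$ by at most $\rho^2$ [14, Theorem 3.3], which proves (18).

For the second assertion, take unit eigenvectors $v_\pm$ for $\lambda_\pm$, and choose

$$g_0=\sqrt{\tfrac{1-\sigma}2}\,v_-+\sqrt{\tfrac{1+\sigma}2}\,v_+,\qquad \alpha_k=\alpha=\frac2{\lambda_-+\lambda_+}\ge1+\frac1\sigma.$$

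As long as $d_k=-g_k$, the two components of the gradient are multiplied by $\rho$ and $-\rho$. Hence

$$g_{k+1}^Td_k=\sigma\rho\|g_k\|^2,\qquad f(x_{k+1})-f(x_k)=-\tfrac\alpha2(1-\sigma\rho)\|g_k\|^2,$$

and (17) holds. Moreover,

$$g_{k+1}^T(y_k-\alpha d_k)=\rho(\rho+\sigma-\alpha\sigma)\|g_k\|^2\le0,$$

so $\beta_{k+1}=0$. By induction, every step multiplies $f-f^*$ by exactly $\rho^2$. □

### 4.1. The minimum-variance portfolio

Let $A=\mathbf 1^T$. For every $V$, Theorem 3.1 gives $\kappa(Z^TVZ)\le(1+\epsilon)\kappa(V)$ with $O(\epsilon^{-1-\eta})$ stocks per trade. The basis does not depend on $V$, and the sparsity bound does not depend on $m$.

For stocks with equal variances and equal correlations, $Z^TVZ$ is a multiple of $Z^TZ$. The factor $\rho$ in (18) then depends only on the basis. For large $s$, our results give the following values.

| Basis | Factor $\rho$ | Range of $m$ |
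|---|---|---|
| The elimination (3) used in [4] | $(m-1)/(m+1)$ | $m\ge3$ |
| Any $s$-sparse triangular basis | at least $\tanh(s^{-1/2})$ | $m-1\ge2s\ln m$ |
| Any $s$-sparse basis | at least $1/(\sqrt2\,s)$ | $m\ge2s^2$ |
| Algorithm 1, variant (a) | at most $s^{-1+o(1)}$ | all $m$ |

### 4.2. A prescribed expected return

Suppose that the mean returns are not all equal, and add the constraint that the portfolio has a given expected return. Centre and scale the mean returns to numbers $\zeta_i$ with $\sum_i\zeta_i=0$ and $\sum_i\zeta_i^2=m$. Then $r=2$ and we may take $u_i^T=(1,\zeta_i)/\sqrt m$, so $\gamma=(1+\max_i\zeta_i^2)/2$.

Let $s(\epsilon)$ be the least sparsity of a basis with $\kappa(Z^TZ)\le1+\epsilon$. For $0<\epsilon\le1$ and $m\ge8\epsilon^{-2}$, inequality (16) and Theorem 3.1(b) give

$$\frac{\sqrt2}{\epsilon}\le s(\epsilon)\le\frac{8C\gamma}{\epsilon}\ln\frac2\epsilon.$$

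## 5. Conclusion and future work

With trades in at most $s$ stocks, the factor $m$ lost in the reduction of [4] can be lowered to $1+s^{-1+o(1)}$, uniformly in $m$. The exponent is optimal, and triangular bases cannot reach it. The same upper bound holds for any fixed number of constraints of bounded coherence.

The results are existence theorems, and we have not estimated $C_\eta$ or tested the bases numerically. We do not know whether $K(s)=1+O(1/s)$, or whether the logarithm in Theorem 3.1(b) is necessary. It is also open whether the exponent $-1$ can be reached without a bound on the coherence.
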